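\documentclass{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Nonlinear Reactions and Identifiability of Spine Populations\\ in a Diffusion Model of Spiny Dendrites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the exchange of diffusing particles between a dendrite and a population of spines. Each spine is a smooth three-dimensional domain with a flat, partially permeable opening and its own analytic removal law. For a common linear law, the total flux depends on the geometry only through the entry rate and the residence time distribution. We prove that saturating reactions lead to the opposite situation. Under uniformity assumptions that allow a continuum of shapes and power-law residence times, the total flux at one instant, known for all small concentration histories, determines the \textit{joint distribution} of shapes, permeabilities and removal laws. This holds, with no genericity assumption, for the spines whose removal law is not a polynomial of degree at most three. For such laws no nonlinear Master equation built from the entry rate, the residence time distribution and the removal law is exact for all populations. The dependence on shape survives in the long-time limit. For dilated copies of one spine with power-law sizes and slow reactions, the linear flux tends to the same fractional operator whatever the shape, while for the above nonlinear laws the limiting flux determines the spine up to similarity.
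\end{abstract}

\maketitle

\section{Introduction}

Dendritic spines capture particles moving along a dendrite, expose them to pumps and buffers, and return the survivors after a delay. Santamaria \textit{et al} \cite{san} found that this trapping makes the spread of an inert tracer subdiffusive. Spines differ widely in size and shape, so a \textit{mesoscopic} theory has to decide which features of their geometry to keep.

The usual choice is the distribution of the residence time in a spine. Fedotov and M\'endez \cite{FM} based a linear two-state model on it, and related fractional equations arise from comb models \cite{MI}. Rigorous fractional limits of linear renewal models were obtained recently in \cite{Berry,PT}. Fedotov, Al-Shamsi, Ivanov and Zubarev \cite{F} added a density-dependent removal rate, using the age variable of Vlad and Ross \cite{VR}. They derived nonlinear Master equations in which the reaction enters the exchange flux, and they interpreted the residence time distribution as a description of the variability of spine shapes. This leads to a basic question. When the reaction is nonlinear, how much of that variability does the flux depend on?

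The same question arises for immobile zones in porous media. De Dreuzy \textit{et al} \cite{dD} compared reactions in structures that are equivalent for an inert tracer; see also \cite{dDC}. In inverse problems it has been known since the work of Kurylev, Lassas and Uhlmann \cite{KLU} that nonlinearity can reveal geometry. Tzou \cite{Tzou} recovered a manifold from nonlinear waves observed at one point, with arbitrary sources in an open set. Salo and Tzou \cite{ST} recovered an elliptic coefficient from one-point observations with arbitrary small boundary data. A Euclidean domain is also determined by its eigenvalues together with all nonlinear mode couplings \cite{drum}. These results identify one object from spatially or spectrally resolved information. A dendrite supplies a single function of time and receives a single flux, summed over spines of unknown shapes and kinetics. We know of no earlier theorem that recovers a distribution of domains from such data.

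The aim of this paper is to answer the question for diffusion in smooth spines with flat openings, under the uniformity assumptions of Sec.~II. We show that when the removal laws are not polynomials of degree at most three, the flux determines the whole population (Theorem 1). This includes the Michaelis--Menten law and Hill laws with integer exponent. We then construct populations with identical power-law residence times and different nonlinear fluxes (Theorem 2). Finally we show that, for self-similar populations, the anomalous scaling limit retains the entire shape (Theorem 3).

The proof draws on four earlier ideas. These are higher-order linearization \cite{KLU}, the creation of new controls by fast pulses \cite{AS}, the description of a point by the values of tree functions \cite{GR}, and Schiffer's argument for an unknown boundary \cite{LP}.

\section{Reaction-diffusion model for a population of spines}

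A spine is a quadruple $S=(\Omega,\Sigma,\kappa,f)$. Here $\Omega\subset\mathbb R^3$ is a bounded connected open set with smooth boundary, whose points are written $X=(y,z)$ with $y\in\mathbb R^2$. The opening $\Sigma\subset\partial\Omega\cap\{z=0\}$ is a connected planar open set with smooth boundary. Near $\overline\Sigma$ the set $\Omega$ coincides with the half-space $z>0$. The permeability $\kappa$ is a positive number. The removal law $f(u)=r(u)u$ is non-negative and real analytic on $[0,\infty)$, with $f(0)=0$. We put $r_0=f'(0)$. Two spines are \textit{congruent} if they have the same $\kappa$ and $f$, and an isometry of $\mathbb R^3$ carries one pair $(\Omega,\Sigma)$ to the other.

If the concentration in the dendrite is $c(t)$, the concentration in the spine obeys
\begin{equation}
\frac{\partial u}{\partial t}=\Delta u-f(u)\ \text{ in }\Omega,\qquad
\partial_nu=\kappa1_\Sigma\,(c(t)-u)\ \text{ on }\partial\Omega,\qquad u|_{t=0}=0.
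\label{pde}
\end{equation}
Let $\nu(dS)$ be the number of spines per unit length. The total flux into spines and the density $n_1(x,t)$ in the dendrite satisfy
\begin{equation}
J[c](t)=\int\nu(dS)\,\kappa\int_\Sigma\big(c(t)-u(y,t)\big)dy,\qquad
\frac{\partial n_1}{\partial t}=L_xn_1-J[n_1(x,\cdot)],
\label{flux}
\end{equation}
where $L_x$ is the transport operator. This is a distributed microstructure model of the usual kind \cite{SW}. The spines affect the dendrite only through $J$.

Let $p_t(X,X')$ be the heat kernel of $\Omega$ with the condition $\partial_nu+\kappa1_\Sigma u=0$. It is symmetric, positive and continuous up to the boundary for $t>0$ (see \cite{Nit} for the boundary regularity). We define
\begin{equation}
P_tg=\int_\Omega p_t(\cdot,X')g(X')dX',\qquad
B_tg=\int_\Sigma p_t(\cdot,y)g(y)dy,\qquad
K_tg=e^{-r_0t}B_tg|_\Sigma .
\end{equation}
Since $\partial_tP_t1=-\kappa B_t1$ and $P_t1\to0$, we have
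\begin{equation}
\kappa\int_0^\infty B_t1\,dt=1.
\label{one}
\end{equation}

\textit{Populations.} The measure $\nu$ is a $\sigma$-finite measure on a standard Borel space of labels. Each label carries a spine and a length $\ell\in(0,1]$. These data and the kernel $p_t$ depend on the label in a jointly Borel way. We assume that there are constants $M$ and $M_m$ such that
\begin{itemize}
\item[(A1)] $\kappa\le M/\ell$, and $\Omega$ coincides with $\{z>0\}$ within distance $\ell/M$ of $\overline\Sigma$;
\item[(A2)] $P_t1\le M\exp(-t/(M\ell^2))$ for $0<t\le1$;
\item[(A3)] $\int\ell^2\kappa|\Sigma|\,d\nu<\infty$;
\item[(A4)] $|f^{(m)}|\le M_m$ on $[0,1]$ for each $m\ge0$.
\end{itemize}
We call the neighborhood in (A1) the collar. If the permeabilities are bounded and the collars have a common thickness, one can take $\ell=1$, and (A2) is then automatic. No upper bound on the size of spines is required. The case $\ell<1$ admits arbitrarily small spines, provided they empty on their diffusive time scale.

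For $c\in C^1$ with $c(0)=0$ and $0\le c\le1$, the maximum principle gives $0\le u\le1$. Moreover
\begin{equation}
|c(t)-u(t)|=\Big|\int_0^tP_{t-s}\big(\dot c(s)+f(u(s))\big)ds\Big|\le C\ell^2
\label{finite}
\end{equation}
on bounded time intervals. Thus the flux is finite.

\textit{Linear reactions.} Suppose that the entry rate $\gamma_1=\int\kappa|\Sigma|d\nu$ is finite. The residence time densities of one spine and of the population are
\begin{equation}
\psi_S(\tau)=\frac{\kappa}{|\Sigma|}\int_\Sigma B_\tau1\,dy,\qquad
\psi_2(\tau)=\frac1{\gamma_1}\int\kappa|\Sigma|\,\psi_S(\tau)\,d\nu .
\end{equation}
If $f(u)=r_0u$ in all spines, Duhamel's formula gives
\begin{equation}
J[c](t)=\gamma_1c(t)-\gamma_1\int_0^t\psi_2(\tau)e^{-r_0\tau}c(t-\tau)d\tau .
\label{linear}
\end{equation}
This is exactly the two-state model of \cite{FM,F} with a constant entry rate and initially empty spines.

\textit{Nonlinear reactions.} To compare two populations, we regard both as measures on the disjoint union of their label spaces.

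\medskip
\textbf{Theorem 1.} \textit{Let $\nu$ and $\tilde\nu$ satisfy (A1)--(A4). Suppose that for some $t_0>0$ and $0<\delta\le1$,
\begin{equation}
J[c](t_0)=\tilde J[c](t_0)\quad\text{for all }c\in C_c^\infty(0,t_0)\text{ with }0\le c\le\delta .
\label{data}
\end{equation}
Then $\nu(E)=\tilde\nu(E)$ for every Borel set $E$ of labels that is a union of congruence classes and contains no spine whose removal law is a polynomial of degree at most three.}
\medskip

In particular, if every $f$ is bounded and not identically zero, the two populations have the same distribution of $(\Omega,\Sigma,\kappa,f)$ up to congruence. The proof occupies the next three sections.

\section{Short pulses and reactions on the openings}

In this section we show that pulses of $c$ imitate additional reactions located on the openings. By translation in time we may assume $t_0\le1$. We write
\[
\langle\,\cdot\,\rangle=\int\cdot\ d\nu-\int\cdot\ d\tilde\nu .
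\]
Norms are supremum norms, or the associated operator norms, unless indicated. A quantity is \textit{moderate} if it is bounded by $C\ell^{-N}$ for some $N$. It is \textit{negligible} if it is bounded by $C_N\ell^N$ for every $N$. The constants do not depend on the spine. By (A3), a negligible multiple of $\kappa|\Sigma|$ is integrable over both populations.

We need the following properties of the heat kernel (Appendix A). Put $k_t(z)=(\pi t)^{-1/2}e^{-z^2/4t}$, and extend functions on $\Sigma$ by zero to the plane. Convergence in $C^\infty(\Sigma)$ means locally uniform convergence of all derivatives.

\medskip
\textbf{Lemma 1.} \textit{(a) Uniformly in the spine, $\|B_t\|\le C\min(t,\ell^2)^{-1/2}$ and $\|\partial_tB_t\|\le C\min(t,\ell^2)^{-3/2}$. For a fixed spine, as $t\to0$,
\begin{equation}
B_tg=\zeta\,k_t(z)\,e^{t\Delta_y}g+O(\|g\|),
\label{par}
\end{equation}
where $\zeta$ is a smooth cutoff supported in the collar and equal to one near $\overline\Sigma$.}

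\textit{(b) For fixed $t>0$ the norm $\|K_t\|$ is negligible. Each $t>0$ has a complex neighborhood, independent of the spine, in which $K_t$ is holomorphic as an operator on $L^3(\Sigma)$, with uniformly negligible norm.}

\textit{(c) If $g$ is bounded and smooth in $\Sigma$, so is $K_tg$. For a fixed spine, as $t\to0$,
\begin{equation}
\sqrt{\pi t}\,K_tg\to g,\qquad \sqrt{\pi/t}\,(K_tg-gK_t1)\to\Delta_yg\qquad\text{in }C^\infty(\Sigma),
\label{short}
\end{equation}
and at each $y\in\Sigma$}
\begin{equation}
K_t1(y)=(\pi t)^{-1/2}-\kappa+(2\kappa^2-r_0)\sqrt{t/\pi}+O(t).
\label{expan}
\end{equation}

\textit{Power series.} The integral form of (\ref{pde}) is
\begin{equation}
u^c(t)=\kappa\int_0^tc(s)B_{t-s}1\,ds-\int_0^tP_{t-s}f(u^c(s))ds .
\label{duh}
\end{equation}
Take a finite sum $c=\sum a_jc_j$ with non-negative $c_j\in C_c^\infty(0,t_0)$ and small $a_j\ge0$. By (\ref{one}), (A4) and Gronwall's inequality, each derivative of $u^c$ in the $a_j$ is bounded uniformly in the spine. The input vanishes on some interval $[t_0-\sigma,t_0]$. On this interval (A2), Gronwall's inequality and induction on the order show that $u^c(t_0)$ and its derivatives are $O(e^{-\sigma/(M\ell^2)})$. We may therefore differentiate (\ref{data}) under the integrals, and we obtain
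\begin{equation}
\Big\langle\kappa\int_\Sigma u^c(t_0)\,dy\Big\rangle=0
\label{formal}
\end{equation}
as an identity of Taylor series in the $a_j$. The coefficients are values of multilinear forms in the $c_j$. Every test function is a difference of two non-negative ones, so (\ref{formal}) holds for $c_j$ of either sign.

From now on the $a_j$ are indeterminates, $c$ is called a formal input, and $f$ is replaced by its Taylor series at zero. Identities, bounds and limits for formal series are understood coefficient by coefficient. The coefficients of $u^c$ are continuous on $[0,t_0]\times\overline\Omega$ and bounded uniformly in the spine.

\textit{Observables.} A state is a bounded Borel function $u$ on $\Omega\cup\Sigma$. An observable assigns to each spine, measurably, a formal series
\[
\Phi(u)=\sum_{n\ge0}\int u^{\otimes n}d\pi_n .
\]
Here $\pi_n$ is a signed measure on $(\Omega\cup\Sigma)^n$ whose total variation is a negligible multiple of $\kappa|\Sigma|$. We call $\Phi$ \textit{silent at time} $t$ if $\langle\Phi(u^c(t))\rangle=0$ for all formal inputs compactly supported in $(0,t)$.

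Let $F_\tau u$ be the formal solution at time $\tau\le1$ with initial state $u$ and zero input. By (A2) and induction on the degree, its coefficients are kernels of total variation $O(e^{-\tau/(M\ell^2)})$. Hence, for $0<\sigma<t_0$,
\begin{equation}
\Phi_0(u)=\kappa\int_\Sigma F_\sigma u\,dy
\end{equation}
is an observable. By (\ref{formal}) it is silent at $t_0-\sigma$.

A \textit{source} is a formal power series $G$ in one variable with moderate coefficients, which may depend on the spine. It defines the operation
\begin{equation}
(\mathcal D_{G,\tau}\Phi)(u)=\Phi'(F_\tau u)[v_G(\tau)],\qquad
v_G(s)=B_sG(u)-\int_0^sP_{s-s'}\big[f'(F_{s'}u)v_G(s')\big]ds' .
\label{D}
\end{equation}
This is the first-order change of $\Phi$ caused by releasing the surface density $G(u(y))$ on $\Sigma$ a time $\tau$ earlier. By Lemma 1(a) the kernels of $v_G(\tau)$ have moderate variation, so $\mathcal D_{G,\tau}\Phi$ is again an observable.

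We call $G$ \textit{admissible} if $\mathcal D_{G,\tau}\Phi$ is silent at $t-\tau$ whenever $\Phi$ is silent at $t$ and $0<\tau<t\le t_0$. The following lemma is proved in Appendix B.

\medskip
\textbf{Lemma 2.} \textit{The sources $\kappa$ and $\kappa^2f''$ are admissible. If $G_1$ and $G_2$ are admissible, so is $G_1G_2'$.}
\medskip

Taking $G_1=\kappa$ repeatedly, we find that $\kappa^mf^{(m)}$ is admissible for all $m\ge2$. Fix an integer $q\ge3$ and put
\begin{equation}
H(u)=\kappa^{q-1}f^{(q)}(u),\qquad \omega=\kappa^{2q-1}f^{(q+1)}(0)^2,\qquad
\beta_1=\kappa,\qquad\beta_m=\kappa^mf^{(m)}(0)\quad(m\ge2).
\end{equation}
The series $H$ is the derivative of an admissible source. Therefore multiplication by $H$ preserves admissibility.

\section{Elimination of the reactions inside spines}

Our next purpose is to obtain identities in which particles propagate only by the linear operators $K_t$. Let $\mathcal G$ be the smallest set of expressions that contains $\beta_mK_t1$ for all $m\ge1$ and $t>0$ and is closed under
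\[
(g_1,g_2)\mapsto\omega K_t(g_1g_2),\qquad t>0 .
\]
Each expression corresponds to a binary tree with a length on every edge. It defines a smooth function on each opening, with negligible norm.

\medskip
\textbf{Lemma 3.} \textit{For every $g\in\mathcal G$ we have $\langle\kappa\int_\Sigma g\,dy\rangle=0$.}
\medskip

\textit{Proof.} Take distinct times $t_1,\dots,t_N\in(0,t_0)$, sources $G_1,\dots,G_N$, and commuting indeterminates $\eta_i$ with $\eta_i^2=0$. Solve
\begin{equation}
u(t)=\sum_{t_i<t}\eta_iB_{t-t_i}G_i(u(t_i))-\int_0^tP_{t-s}f(u(s))ds,
\label{kick}
\end{equation}
and let $I$ be the coefficient of $\eta_1\cdots\eta_N$ in $\kappa\int_\Sigma u(t_0)dy$. Taking the coefficient of one $\eta_i$ is the operation (\ref{D}). Thus $I$ is obtained from $\Phi_0$, with small $\sigma$, by applying these operations from the latest time to the earliest and evaluating at $u=0$. It follows that $\langle I\rangle=0$ when all the sources are admissible.

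For each spine, $I$ is multilinear in the sources. It depends on the earliest source only through its value at zero. Multiplying that source by $H^j$ gives $\langle H(0)^jI\rangle=0$. So $\langle I\rangle=0$ remains true when the sources are linear combinations of admissible ones with coefficients polynomial in $H(0)$. In particular we may use
\begin{equation}
\tfrac12\kappa\big(H(u)-H(0)\big)^2=\tfrac12\omega u^2+O(u^3).
\label{fork}
\end{equation}

Let $N=2n-1$. Assign the source (\ref{fork}) to $n-1$ indices, called forks. To each of the other $n$ indices, called leaves, assign $\kappa$ or some $\kappa^mf^{(m)}$ with $m\ge2$. Absorb the linear part of $f$ into the propagators and iterate (\ref{kick}).

Each term of $I$ is a rooted tree that contains every index once, together with $b\ge0$ vertices coming from $f$. The forks and these $b$ vertices have at least two children each. Counting edges gives
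\[
2n-2+b\ \ge\ 2(n-1)+2b .
\]
Hence $b=0$, each fork has exactly two children, and the leaves have none. We obtain
\begin{equation}
\sum_TA_T(t_1,\dots,t_N)=0,
\label{sum}
\end{equation}
where $T$ runs over the labelled binary trees with these forks and leaves. The top vertex is given the parent $0$, at time $t_0$. If each vertex is earlier than its parent, then $A_T=\langle\kappa\int_\Sigma g_T\,dy\rangle$, where $g_T\in\mathcal G$ has the time differences as edge lengths. Otherwise $A_T=0$.

Consider $A_T$ as a function of one time $t_j$. Suppose that $j$ is a fork with parent $p$ and children $i,i'$. By the symmetry of $K_t$, the dependence on $t_j$ has the form
\[
\Big\langle\kappa\int_\Sigma(K_{t_p-t_j}\phi_0)(K_{t_j-t_i}\phi_1)(K_{t_j-t_{i'}}\phi_2)\,dy\Big\rangle ,
\]
where the norms of $\phi_0,\phi_1,\phi_2$ are moderate. For a leaf only the first factor occurs. By Lemma 1(b) and H\"older's inequality, this is analytic in $t_j$ as long as the adjacent edge lengths are positive. For the same reason $\langle\kappa\int_\Sigma g\,dy\rangle$ is analytic in each edge length separately.

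Now fix a tree $T_0$ and number its vertices so that children precede parents. Let $\mathcal T_j$ be the set of trees in which $1,\dots,j$ have the same parents as in $T_0$. We prove by induction on $j$ that the sum of $A_T$ over $\mathcal T_j$ vanishes for all distinct times. The case $j=0$ is (\ref{sum}).

In each tree of $\mathcal T_{j-1}$ the children of $j$ are those in $T_0$. Freeze all times except $t_j$. Let $t_*$ be the latest time of a child of $j$, with $t_*=0$ for a leaf. All terms vanish for $t_j<t_*$. For $t_j>t_*$, group the terms by the parent $p$ of $j$. This gives
\[
\sum_p1_{\{t_j<t_p\}}Z_p(t_j)=0,
\]
with $Z_p$ analytic on $(t_*,t_p)$. Just below the largest $t_p$ only one term is present, so that term vanishes identically. Repeating this argument in decreasing order of $t_p$ shows that every $Z_p$ vanishes. This completes the induction.

At $j=N$ we get $A_{T_0}=0$. This proves the lemma for an open set of edge lengths. Analytic continuation in one length at a time proves it for all lengths. $\square$

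\medskip
We can now form products. For $n\ge1$ and $g_1,\dots,g_n,g\in\mathcal G$ we claim that
\[
\Big\langle\int_\Sigma(\kappa K_11)\,(\omega g_1)\cdots(\omega g_n)\,g\,dy\Big\rangle=0 .
\]
For $n=1$ this is Lemma 3 applied to $\omega K_1(g_1g)$. To pass from $n$ to $n+1$, replace $g$ by $\omega K_\epsilon(g_{n+1}g)$, multiply by $\sqrt{\pi\epsilon}$ and let $\epsilon\to0$. Lemma 1 justifies dominated convergence. Choosing $g=\kappa K_11$, we arrive at
\begin{equation}
\Big\langle\int_\Sigma(\kappa K_11)^2\prod_{i=1}^n(\omega g_i)\,dy\Big\rangle=0,\qquad n\ge1 .
\label{mom}
\end{equation}

\section{Determination of the population}

In this section we deduce Theorem 1 from (\ref{mom}). Let $\mathcal G_0\subset\mathcal G$ be the countable set of expressions with rational edge lengths. The \textit{type} of a point $y$ of the opening of $S$ is the sequence
\begin{equation}
\Theta(S,y)=\big(\omega g(y)\big)_{g\in\mathcal G_0}.
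\end{equation}
Each coordinate is bounded uniformly in $(S,y)$, so all types lie in a compact product of intervals. The type is zero exactly when $\omega=0$.

The measures $(\kappa K_11)^2dy\,d\nu$ and $(\kappa K_11)^2dy\,d\tilde\nu$ are finite. By (\ref{mom}) and the Stone--Weierstrass theorem, \textit{their images under $\Theta$ agree on all Borel sets that do not contain zero.} It remains to show that a nonzero type determines the spine, apart from a null set of points $y$.

For this we use the function $h=\kappa\int_0^\infty e^{-(1+r_0)t}B_t1\,dt$. It satisfies
\begin{equation}
\Delta h=(1+r_0)h,\qquad\partial_nh=\kappa1_\Sigma(1-h),\qquad0<h<1\ \text{ on }\overline\Omega .
\label{h}
\end{equation}
It is real analytic in $\Omega$ and up to $\Sigma$. Indeed, $\partial_zh-\kappa h$ solves the same equation with constant Dirichlet data on $\Sigma$, so it continues analytically by reflection, and $h$ is recovered by integrating in $z$. The next lemma is proved in Appendix C.

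\medskip
\textbf{Lemma 4.} \textit{Suppose that two spines have the same $\kappa$ and $r_0$, and that $h=\tilde h$ on a nonempty open subset of $\Sigma\cap\tilde\Sigma$. Then $\Sigma=\tilde\Sigma$ and $\Omega=\tilde\Omega$.}
\medskip

In particular $h$ is not constant on $\Sigma$. Otherwise the lemma would apply to a spine and a small horizontal translate of it.

For the rest of this section $\nabla$ and $\Delta$ act in the plane. Call $y\in\Sigma$ \textit{regular} if $\nabla h(y)\ne0$ and the rank of the three vectors $\nabla h$, $\nabla|\nabla h|^2$, $\nabla\Delta h$ at $y$ equals its maximum over $\Sigma$. This is a Borel condition on $(S,y)$. By analyticity, almost every point of each opening is regular.

\medskip
\textbf{Lemma 5.} \textit{If $y$ and $\tilde y$ are regular and $\Theta(S,y)=\Theta(\tilde S,\tilde y)\neq0$, then $S$ and $\tilde S$ are congruent.}
\medskip

\textit{Proof.} Insert (\ref{expan}) in the coordinates $\omega\kappa K_t1(y)$. The successive terms determine $\omega\kappa$, $\kappa$ and $r_0$. The coordinates $\omega\beta_mK_t1(y)$ then determine every $\beta_m$. So the two spines have the same $\kappa$ and, by analyticity, the same $f$.

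Each expression in $\mathcal G_0$ gives a pair of functions $(g,\tilde g)$, one on each opening. Let $\mathcal V$ be the linear span of these pairs, and let $\mathcal A$ be its closure in $C^\infty(\Sigma)\times C^\infty(\tilde\Sigma)$. Every pair in $\mathcal A$ satisfies
\begin{equation}
g(y)=\tilde g(\tilde y).
\label{same}
\end{equation}
We denote a pair by its first member. If $g_1,g_2\in\mathcal V$ and $t$ is rational, then $K_t1$ and $K_t(g_1g_2)$ belong to $\mathcal V$. The first limit in (\ref{short}) shows that $\mathcal A$ is an algebra containing $1$. The second shows that $\Delta(g_1g_2)\in\mathcal A$, and by continuity $\Delta\mathcal A\subset\mathcal A$. Hence $\mathcal A$ is also closed under
\[
\nabla g_1\cdot\nabla g_2=\tfrac12\big[\Delta(g_1g_2)-g_1\Delta g_2-g_2\Delta g_1\big].
\]
Finally $h|_\Sigma=\kappa\int_0^\infty e^{-t}K_t1\,dt$ belongs to $\mathcal A$, because the integral converges in $C^\infty(\Sigma)$ by Lemma 1 and local parabolic estimates. Applying (\ref{same}) to Gram determinants, we see that the ranks at $y$ and $\tilde y$ are equal.

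\textit{Rank two.} Choose $g\in\{|\nabla h|^2,\Delta h\}$ so that $(\xi^1,\xi^2)=(h,g)$ are analytic coordinates near $y$. Their partners are coordinates near $\tilde y$, with the same value at the base point. The inverse metric $\Lambda^{ij}=\nabla\xi^i\cdot\nabla\xi^j$ belongs to $\mathcal A$, and
\[
\frac{\partial}{\partial\xi^i}=\sum_j(\Lambda^{-1})_{ij}\,\nabla\xi^j\cdot\nabla .
\]
So every coordinate derivative of $\Lambda$ at the base point is a fixed rational function of values of elements of $\mathcal A$. By (\ref{same}) the two metrics have the same Taylor series, and therefore they agree near the base point. Thus $\tilde\xi^{-1}\circ\xi$ is a local isometry of the plane that carries $h$ to $\tilde h$.

\textit{Rank one.} By regularity, $|\nabla h|^2=\alpha_1(h)$ and $\Delta h=\alpha_2(h)$ near $y$, with analytic $\alpha_1>0$ and $\alpha_2$. The same holds near $\tilde y$. The derivatives of $\alpha_1$ and $\alpha_2$ are computed with the operator $|\nabla h|^{-2}\nabla h\cdot\nabla$, so by (\ref{same}) these functions are common to the two spines. The function $d=\int_{h(y)}^h\alpha_1^{-1/2}$ satisfies
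\[
|\nabla d|=1,\qquad\Delta d=\alpha_1^{-1/2}\big(\alpha_2-\tfrac12\alpha_1'\big).
\]
It is therefore the signed distance to a curve of constant signed curvature, and this curvature is the same for both spines. A planar isometry that sends $y$ to $\tilde y$ and $\nabla d(y)$ to $\nabla\tilde d(\tilde y)$ carries $d$ to $\tilde d$. It therefore carries $h$ to $\tilde h$.

In both cases we extend the isometry to $\mathbb R^3$, leaving $z$ unchanged, and apply Lemma 4. $\square$

\medskip
\textit{Proof of Theorem 1.} Let $E\subset\{\omega\ne0\}$ be a Borel union of congruence classes. Consider the types of regular points of spines in $E$. Consider also the types of regular points of all other spines, together with zero. These two sets are analytic in the sense of descriptive set theory, and they are disjoint by Lemma 5. By Lusin's theorem, two disjoint analytic sets are separated by a Borel set \cite[Theorem 14.7]{Ke}. Evaluating the two image measures on the separating set gives
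\[
\int_E\varrho\,d\nu=\int_E\varrho\,d\tilde\nu,\qquad\varrho(S)=\int_\Sigma(\kappa K_11)^2dy>0 .
\]
This holds for all such $E$, and $\varrho$ is invariant under congruence. We may therefore integrate $1/\varrho$, which gives $\nu(E)=\tilde\nu(E)$.

The set $\{\omega\ne0\}$ equals $\{f^{(q+1)}(0)\ne0\}$. As $q$ runs over $3,4,\dots$, these sets cover all laws that are not polynomials of degree at most three. Countable additivity completes the proof. $\square$

\section{Anomalous exchange and the long-time limit}

We now apply Theorem 1 to power-law residence times. For $\theta>0$ define the dilated spine
\[
S_\theta=(\sqrt\theta\,\Omega,\ \sqrt\theta\,\Sigma,\ \kappa/\sqrt\theta,\ f).
\]
Its residence time density is $\theta^{-1}\psi_S(\tau/\theta)$. We call two geometries $(\Omega,\Sigma,\kappa)$ \textit{similar} if they agree after such a dilation and an isometry.

For a fixed spine, $P_t1$ decays exponentially. Its dilates therefore satisfy (A1), (A2) and (A4) with $\ell=\min(1,\sqrt\theta)$. We specify a population of dilates by its entry measure $\kappa|\Sigma|\,d\nu$ on the $\theta$-axis. Then (A3) says that this measure integrates $\min(1,\theta)$.

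\medskip
\textbf{Theorem 2.} \textit{Take two geometries that are not similar, and let $\gamma_1>0$ and $0<\mu<1$. There are two populations, made of dilates of the first and of the second geometry respectively, with the same entry rate $\gamma_1$ and the same residence time density $\psi_2(\tau)$, where $\psi_2(\tau)\sim C\tau^{-1-\mu}$ as $\tau\to\infty$. Their flux operators agree for every common linear removal law. They differ for every common removal law that is not a polynomial of degree at most three.}
\medskip

\textit{Proof.} Let $T$ and $\tilde T$ be residence times of the two geometries, and let $Y$ have density $\mu\theta^{-1-\mu}$ on $\theta>1$. Take the three variables independent. Give the first population the entry measure $\gamma_1\mathrm{Law}(Y\tilde T)$ and the second the entry measure $\gamma_1\mathrm{Law}(YT)$. In both, the residence time is distributed as $YT\tilde T$, with density
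\[
\psi_2(\tau)=\mu\tau^{-1-\mu}\,\mathbb E\big[(T\tilde T)^\mu;\ T\tilde T<\tau\big].
\]
The linear fluxes agree by (\ref{linear}). No spine of one population is congruent to a spine of the other, so the last assertion follows from Theorem 1. $\square$

\medskip
Thus no equation whose only data are $\gamma_1$, $\psi_2$ and such a law $f$ is exact for all populations. The populations in this example contain arbitrarily small and arbitrarily large spines.

One might still expect the shape to disappear at long times, as it does for inert particles. To test this, fix a spine $S$ and $0<\mu<1$. For $\epsilon\ge0$, let $\nu_\epsilon$ have the entry measure
\begin{equation}
A\,\theta^{-1-\mu}1_{\{\theta>\epsilon\}}d\theta,\qquad
\frac1A=\frac{\Gamma(1-\mu)}{\mu}\int_0^\infty s^\mu\psi_S(s)ds .
\end{equation}
The substitution $s=\tau/\theta$ gives
\begin{equation}
A\int_\epsilon^\infty\theta^{-2-\mu}\psi_S(\tau/\theta)\,d\theta=A\,\tau^{-1-\mu}\int_0^{\tau/\epsilon}s^\mu\psi_S(s)ds .
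\label{tail}
\end{equation}
So $\nu_1$ has a finite entry rate, and $\gamma_1\psi_2(\tau)\sim\mu\tau^{-1-\mu}/\Gamma(1-\mu)$ for every shape. Let $J_R$ be its flux for the slow input $c(t/R)$ and the slow removal law $f/R$. Let $J_\infty$ be the flux operator of $\nu_0$ with the law $f$.

\medskip
\textbf{Theorem 3.} \textit{For $c\in C^1$ with $c(0)=0$ and $0\le c\le1$, and for fixed $t$,
\[
R^\mu J_R(Rt)=J_\infty[c](t)+O(R^{\mu-1}),\qquad R\to\infty .
\]
If $f(u)=r_0u$, then for every geometry
\begin{equation}
J_\infty[c]=e^{-r_0t}\frac{\partial^\mu}{\partial t^\mu}\big(e^{r_0t}c\big),
\label{frac}
\end{equation}
where $\partial^\mu/\partial t^\mu$ is the Caputo derivative. If $f$ is not a polynomial of degree at most three, then any spine that gives the same operator $J_\infty$ has the same removal law and a similar geometry.}
\medskip

\textit{Proof.} Let $u$ solve the slow problem in $S_\theta$. Then $u(\sqrt RX,Rt)$ solves (\ref{pde}) in $S_{\theta/R}$ with input $c$ and law $f$. The mean of $c-u$ over the opening is unchanged by this rescaling. Hence $R^\mu J_R(Rt)$ is exactly the flux of $\nu_{1/R}$. By (\ref{finite}) it differs from $J_\infty[c](t)$ by at most $C\int_0^{1/R}\theta^{-\mu}d\theta$.

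For linear $f$, extend $c$ by zero to negative times. Formula (\ref{linear}) for each spine, together with (\ref{tail}), gives
\[
J_\infty[c](t)=\frac{\mu}{\Gamma(1-\mu)}\int_0^\infty\frac{c(t)-e^{-r_0\tau}c(t-\tau)}{\tau^{1+\mu}}\,d\tau .
\]
This is Marchaud's form of (\ref{frac}).

Finally, $\nu_0$ satisfies (A1)--(A4). If another spine gives the same $J_\infty$, Theorem 1 shows that one of its dilates is congruent to a dilate of $S$. $\square$

\section{Conclusions}

We have asked what a dendrite detects about its spines through the exchange flux. In the diffusion model (\ref{pde}) with a common linear reaction, it detects only the entry rate and the residence time distribution. With saturating reactions and under (A1)--(A4), it detects the joint distribution of shapes, permeabilities and kinetics. An exact mesoscopic flux law must then encode this whole distribution. Passing to long times does not in general remove the difficulty. The single linear operator (\ref{frac}) has a different nonlinear counterpart for each similarity class of spines.

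These results do not affect the derivation in \cite{F}, where the removal rate depends by assumption on the total density in spines. They show that residence times cannot replace geometry exactly when the delay is caused by diffusion and the reaction depends on the local concentration.

Theorem 1 is a uniqueness result and gives no stability estimate. Distinct populations may have very close fluxes, and residence time models may remain good approximations. Our proof also leaves open curved openings and removal laws that are exactly quadratic or cubic.

\section{Appendix A}

We prove Lemma 1.

(a) First dilate the spine by $1/\ell$, so that the collar has thickness $1/M$ and $\kappa\le M$. Let $t\le1$. Choose $\zeta$ even in $z$, equal to one within distance $1/(3M)$ of $\Sigma$ and zero beyond distance $2/(3M)$. Its derivatives can be bounded in terms of $M$.

Put $Q_tg=k_t(z)e^{t\Delta_y}g$, and mark the Neumann operators of $\Omega$ by a superscript $0$. The function $\zeta Q_tg$ satisfies the Neumann condition, so
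\[
B^0_t=\zeta Q_t+\int_0^tP^0_sR_{t-s}\,ds,\qquad R_t=2\nabla\zeta\cdot\nabla Q_t+(\Delta\zeta)Q_t .
\]
The Gaussian formula gives $\|Q_t\|+t\|\partial_tQ_t\|\le Ct^{-1/2}$ and $\|R_t\|+\|\partial_tR_t\|\le Ce^{-1/(Ct)}$. Since $P_s^0$ is a contraction, $B^0_t$ obeys the same bounds as $Q_t$, whatever the geometry outside the collar.

Duhamel's formula gives
\[
B=\sum_{n\ge1}(-\kappa)^{n-1}(B^0)^{*n},
\]
where $*$ is convolution in time and intermediate functions are restricted to $\Sigma$. The $n$th term has norm at most $C^nt^{n/2-1}/\Gamma(n/2)$. The identity
\[
t\partial_t(V_1*V_2)=V_1*V_2+(t\partial_tV_1)*V_2+V_1*(t\partial_tV_2)
\]
gives a bound of the same form after $t\partial_t$ is applied. Thus $\|B_t\|+t\|\partial_tB_t\|\le Ct^{-1/2}$. The terms with $n\ge2$ sum to $O(1)$, which proves (\ref{par}).

Undoing the dilation gives the stated bounds for $t\le\ell^2$. For larger $t$, both $B_t$ and $\partial_tB_t$ are obtained from their values at $\ell^2$ by applying the contraction $P_{t-\ell^2}$.

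(b) For fixed $s\le1$, the norm of $B_s=P_{s/2}B_{s/2}$ is negligible by (A2), and this norm does not increase with $s$. Also $B_s$ is a contraction from $L^1(\Sigma)$ to $L^1(\Omega)$. By interpolation, $B_s$ and its adjoint have negligible norms between the $L^3$ spaces. We write
\[
K_t=e^{-r_0t}B_s^*P_{t-2s}B_s .
\]
By Stein's theorem \cite[Chap.~III, Theorem 1]{St}, a symmetric semigroup that contracts every $L^p$ extends to a holomorphic family of contractions of $L^3$ in the sector $|\arg t|<\pi/3$. Taking $s$ small proves (b).

(c) Smoothness follows from parabolic regularity at the flat boundary $\Sigma$. Let $\phi\in C_c^\infty(\Sigma)$ equal one near a given compact set $V$. Let $k^\kappa_t(z)$ be the Robin heat kernel of the half-line with source at zero. It differs from $k_t(z)$ by $O(1)$, and
\[
k_t^\kappa(0)=(\pi t)^{-1/2}-\kappa e^{\kappa^2t}\,\mathrm{erfc}(\kappa\sqrt t).
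\]
Near $V$, the difference $B_tg-k_t^\kappa(z)e^{t\Delta_y}(\phi g)$ solves the heat equation with the homogeneous Robin condition. It is bounded by (\ref{par}). For $z>0$ it tends to zero as $t\to0$, since $|B_tg|\le B_t^0|g|$.

Its extension by zero to $t<0$ is therefore a weak solution, and so it is smooth up to the boundary. Hence, for all $j$ and $N$,
\[
K_tg=e^{-r_0t}k_t^\kappa(0)\,e^{t\Delta_y}(\phi g)+O(t^N)\qquad\text{in }C^j(V).
\]
Expanding in $t$ gives (\ref{short}) and (\ref{expan}). $\square$

\section{Appendix B}

We prove Lemma 2. Let $\Phi$ be silent at $t$, and let $c$ be a formal input compactly supported in $(0,t-\tau)$. Move the origin of time to $t-\tau$, and write $u(s)$ for the corresponding solution. The sign $\lesssim$ allows a moderate factor independent of $\epsilon$, $s$ and $L$.

Let $U(X;s,X')$ be the kernel that propagates solutions of $\partial_sv=\Delta v-f'(u(s))v$, with the homogeneous boundary condition, from time $s$ to time $\tau$. Its Duhamel series shows that each coefficient is bounded by $Cp_{\tau-s}(X,X')$ and is continuous in $(s,X')\in[0,\tau)\times\overline\Omega$. In this notation
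\[
v_G(\tau)=\int_\Sigma U(\cdot\,;0,y)\,G(u(y,0))\,dy .
\]

Observables are given by measures of negligible mass relative to $\kappa|\Sigma|$. Dominated convergence therefore gives the following rule. If $\|v_\epsilon\|\lesssim1$ and $v_\epsilon\to v$ pointwise on $\Omega\cup\Sigma$ in each spine, then
\begin{equation}
\langle\Phi'(u(\tau))[v_\epsilon]\rangle\to\langle\Phi'(u(\tau))[v]\rangle .
\label{rule}
\end{equation}

\textit{The source $\kappa$.} Add to the input the pulse $a\epsilon^{-1}\chi(s/\epsilon)$. Here $a$ is a new indeterminate, $\epsilon<\tau/2$, and $\chi\in C_c^\infty(0,1)$ has integral one. The coefficient of $a$ in the solution at time $\tau$ is
\[
v_\epsilon=\kappa\int\epsilon^{-1}\chi(s/\epsilon)\int_\Sigma U(\cdot\,;s,y)\,dy\,ds .
\]
Silence gives $\langle\Phi'(u(\tau))[v_\epsilon]\rangle=0$. We have $\|v_\epsilon\|\lesssim1$ and $v_\epsilon\to v_\kappa(\tau)$, so (\ref{rule}) proves admissibility.

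\textit{The source $\kappa^2f''$.} Now add the pulse $a\epsilon^{-1/2}\chi(s/\epsilon)$, where $\chi\not\equiv0$ has integral zero. The solution becomes $u+aw_1+a^2w_2+O(a^3)$, with
\begin{align*}
w_1(s)&=w_0(s)-\int_0^sP_{s-s'}\big[f'(u)w_1\big](s')\,ds',\qquad
w_0(s)=\kappa\epsilon^{-1/2}\int_0^s\chi(s'/\epsilon)B_{s-s'}1\,ds',\\
w_2(\tau)&=-\frac12\int_0^\tau\!\!\int_\Omega U(\cdot\,;s,X')\,\big(f''(u)w_1^2\big)(X',s)\,dX'ds .
\end{align*}
The coefficient of $a^2$ in the identity expressing silence is
\begin{equation}
\big\langle\Phi'(u(\tau))[w_2(\tau)]+\tfrac12\Phi''(u(\tau))[w_1(\tau),w_1(\tau)]\big\rangle=0 .
\label{second}
\end{equation}

For $s\le2\epsilon$ we use the bound on $B_t$. For $s>2\epsilon$ we use $\int\chi=0$ and the bound on $\partial_tB_t$. This gives
\[
\|w_0(s)\|\lesssim(1+s/\epsilon)^{-3/2},\qquad\int_0^\tau\|w_0(s)\|ds\lesssim\epsilon .
\]
By Gronwall's inequality, $\|w_1-w_0\|\lesssim\epsilon$. Hence $\|w_1(\tau)\|^2\lesssim\epsilon^2$ and $\int_0^\tau\|w_1^2-w_0^2\|ds\lesssim\epsilon^2$. After dividing (\ref{second}) by $\epsilon^{3/2}$, we may therefore drop its second term and replace $w_1$ by $w_0$ in $w_2$.

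The semigroup property gives
\[
P_{\tau-s}|w_0(s)|\le\kappa\epsilon^{-1/2}\int_0^\epsilon|\chi(s'/\epsilon)|\,B_{\tau-s'}1\,ds'\lesssim\epsilon^{1/2}.
\]
Consequently, for $L\ge0$,
\begin{equation}
\epsilon^{-3/2}\int_{L\epsilon<s<\tau}P_{\tau-s}\big(w_0(s)^2\big)ds\lesssim(1+L)^{-1/2}.
\label{tailw}
\end{equation}
With $L=0$ this is the bound required in (\ref{rule}).

To find the pointwise limit, fix the spine and $L$. For $s\le L\epsilon$ put $s=\epsilon\vartheta$ and $z=\sqrt\epsilon Z$, so that $\epsilon^{-3/2}dX\,ds=dy\,dZ\,d\vartheta$. By (\ref{par}),
\[
w_0=\kappa\zeta\int_0^\vartheta\chi(\vartheta')k_{\vartheta-\vartheta'}(Z)\,e^{\epsilon(\vartheta-\vartheta')\Delta_y}1_\Sigma\,d\vartheta'+O(\epsilon^{1/2}).
\]
In the rescaled measure, the squared $L^2$ norm of the error is $O(L|\Omega|\epsilon^{1/2})$. By Minkowski's inequality the main term converges in $L^2$ to $\kappa1_\Sigma(y)W(Z,\vartheta)$, where
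\[
W(Z,\vartheta)=\int_0^\vartheta\chi(\vartheta')k_{\vartheta-\vartheta'}(Z)d\vartheta' .
\]
This function is not identically zero. It satisfies $|W|\le C(1+\vartheta)^{-3/2}$ and $\int|W|dZ\le C$. So $C_\chi=\int_0^\infty\!\int_0^\infty W^2dZ\,d\vartheta$ is positive and finite.

We use the continuity of $U$ and $u$, and then let $L\to\infty$ with the help of (\ref{tailw}). The result is
\[
\epsilon^{-3/2}w_2(\tau)\to-\tfrac12C_\chi\,v_{\kappa^2f''}(\tau)
\]
pointwise. Now (\ref{second}) and (\ref{rule}) prove admissibility.

\textit{The source $G_1G_2'$.} The observable $\Psi=\mathcal D_{G_2,\tau}\Phi$ is silent at the new time origin. So $\mathcal D_{G_1,\epsilon}\Psi$ is silent a time $\epsilon$ earlier. For small $\epsilon$ the support of $c$ lies before that time. Thus
\[
\langle\Psi'(u(0))[v_\epsilon]\rangle=0,\qquad
v_\epsilon=\sqrt{\pi\epsilon}\,B_\epsilon G_1(u(-\epsilon))+e_\epsilon,\qquad\|e_\epsilon\|\lesssim\epsilon ,
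\]
where $e_\epsilon$ comes from the integral term in (\ref{D}). By Lemma 1(a), $\|v_\epsilon\|\lesssim1$ and $v_\epsilon\to1_\Sigma G_1(u(0))$ pointwise on $\Omega\cup\Sigma$. Dominated convergence, as in (\ref{rule}), gives
\[
\big\langle\Psi'(u(0))[1_\Sigma G_1(u(0))]\big\rangle=0 .
\]
For $s>0$, the flow $F_su$ depends only on the values of $u$ in $\Omega$. So $\Psi$ depends on the values on $\Sigma$ only through $G_2(u)$, and it is linear in that source. The last identity is therefore $\langle\mathcal D_{G_1G_2',\tau}\Phi(u(0))\rangle=0$. $\square$

\section{Appendix C}

We prove Lemma 4. Let $\rho$ be a collar thickness common to the two spines. Let $V$ be a component of $\Sigma\cap\tilde\Sigma$ that meets the given open set. By analyticity $h=\tilde h$ on $V$, and by (\ref{h}) the normal derivatives agree there too.

Take $y\in\overline V$. The upper half-ball of radius $\rho$ about $y$ lies in both spines, and $h=\tilde h$ in it by unique continuation. Comparing the weak boundary conditions on its flat face gives
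\[
\kappa(1-h)1_\Sigma=\kappa(1-h)1_{\tilde\Sigma}\qquad\text{almost everywhere}.
\]
Since $h<1$ and the openings have smooth boundaries, they coincide on this face. Thus $V$ is open and closed in each opening, and $\Sigma=V=\tilde\Sigma$.

Let $O$ be the component of $\Omega\cap\tilde\Omega$ that contains these half-balls. Then $h=\tilde h$ in $O$. Let $d$ and $\tilde d$ be the distances to $\partial\Omega$ and $\partial\tilde\Omega$. Since $\partial O\subset\partial\Omega\cup\partial\tilde\Omega$, the function
\[
\phi_\epsilon=1_O\min(1,\ d/\epsilon,\ \tilde d/\epsilon)
\]
is Lipschitz. Take a cutoff $\zeta$ supported in the common collar and equal to one near $\overline\Sigma$. Testing (\ref{h}) with $(1-\zeta)(1-\phi_\epsilon)$, which vanishes on $\Sigma$, gives
\[
(1+r_0)\int_\Omega h(1-\zeta)(1-\phi_\epsilon)
=\int_\Omega(1-\phi_\epsilon)\nabla h\cdot\nabla\zeta+\int_O(1-\zeta)\nabla h\cdot\nabla\phi_\epsilon .
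\]
As $\epsilon\to0$, the left side tends to $(1+r_0)\int_{\Omega\setminus O}h$. The first integral on the right tends to zero.

In the second integral, $\nabla h\cdot\nabla\phi_\epsilon$ is almost everywhere one of three quantities: zero, $\epsilon^{-1}\nabla h\cdot\nabla d$ with $d<\epsilon$, or $\epsilon^{-1}\nabla\tilde h\cdot\nabla\tilde d$ with $\tilde d<\epsilon$. These layers have volume $O(\epsilon)$. On the support of $1-\zeta$, both $h$ and $\tilde h$ are $C^1$ up to their own boundaries and have zero normal derivative. So both scalar products are $o(1)$ uniformly in the layers, and this integral also tends to zero.

Since $h>0$, the set $\Omega\setminus O$ has measure zero. The same holds for $\tilde\Omega\setminus O$. The two smooth domains therefore have the same closure, and $\Omega=\tilde\Omega$. $\square$

\end{document}
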